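# A short analysis of the large-step predictor-corrector interior-point method of Illés, Rigó and Török for sufficient linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** predictor-corrector interior-point algorithm; $P_*(\kappa)$-linear complementarity problem; wide neighbourhood; algebraic equivalent transformation

**Abstract.** Illés, Rigó and Török proposed a predictor-corrector algorithm for $P_*(\kappa)$-linear complementarity problems based on the transformation $\varphi(t)=\sqrt t$. They showed that it needs $\mathcal O\big((1+\kappa)n\log\frac{(x^0)^Ts^0}{\epsilon}\big)$ iterations from a strictly feasible point in a fixed wide neighbourhood. We give a short, self-contained proof of their theorem. It rests on one identity, which writes the complementarity products along a search direction as a difference of two squares. In particular, a corrector step of length at most one never increases the duality gap. The proof gives a better contraction factor and extends to the variant for unknown handicap. The algorithm is unchanged, except that it stops when the corrector line search runs into an exact solution, a case in which the original rule selects no step.

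## 1. Introduction

*Interior-point algorithms* (IPAs) are a standard tool for *linear complementarity problems* (LCPs). General LCPs are NP-complete [1], so the analysis of IPAs requires assumptions on the matrix. Kojima et al. [2] introduced the $P_*(\kappa)$-matrices and obtained iteration bounds that are polynomial in the problem size and in $\kappa$. Väliaho [3] showed that the union of these classes is the class of sufficient matrices of Cottle et al. [4].

The *predictor-corrector* (PC) IPA of Mizuno, Todd and Ye [5] alternates a step that reduces the duality gap with a step that restores centrality. Potra and Liu [6] carried out this scheme for $P_*(\kappa)$-LCPs in a wide neighbourhood of the central path. Darvay [7] derived new search directions from an *algebraic equivalent transformation* (AET) of the centering equations by $\varphi(t)=\sqrt t$. Asadi and Mansouri [8] used this direction for horizontal $P_*(\kappa)$-LCPs.

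Illés, Rigó and Török [9] combined the scheme of Potra and Liu with Darvay's direction. Their main result [9, Theorem 5.1] states that, for $n\ge2$ and neighbourhood parameter $\beta\in(0,1)$, the method is well defined and its average duality gaps satisfy

$$\mu_{k+1}\le\left(1-\frac{(1-\beta)\beta}{20((1+4\kappa)n+2)}\right)\mu_k. \tag{1.1}$$

We know of no other proof of this theorem. Other IPAs have better iteration bounds; see Potra [10] and Ma, Végh and Vladu [11]. The latter paper also gives a simple analysis of a short-step method in a narrow neighbourhood. These results do not cover the algorithm of [9].

Our aim is a simpler proof of (1.1). The proof in [9] starts from two lemmas of [6] and bounds the roots of $n+1$ quadratic equations to estimate the predictor step. It reduces the corrector step to the sign of a polynomial in $\beta$ and $(1+4\kappa)n$. Finally, it bounds the growth of the gap in the corrector step and shows that the predictor step outweighs it.

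We work instead with $w=\sqrt{xs/\mu}$. Along either search direction, the scaled products equal $y^2-\theta^2h^2$. Here $y$ moves on a straight line from $w$, towards $0$ for the predictor and towards the all-one vector $e$ for the corrector. Since $w$ and $e$ have the same norm, the corrector does not increase the gap on this segment. Thus the last stage of the original proof disappears, and each of the other two becomes a single scalar inequality.

Several ingredients are known. Describing the scaled directions by their sum and difference is standard, see Jansen et al. [12]. Darvay [7] used the identity above for a full centering step, together with the resulting bound on the gap. Estimate (4.3) goes back to Kojima et al. [2], and we reprove it. The use of explicit trial steplengths and the doubling of $\kappa$ follow [6,9]. Our contribution is to keep the square $y^2$ intact for damped steps and to derive the whole wide-neighbourhood analysis from it. No external result is used in the proofs.

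Sections 2 and 3 define the problem and the neighbourhoods. Section 4 describes the algorithm and estimates its two steps, and Section 5 deduces the main theorem. Section 6, which the main theorem does not need, treats an unknown handicap. Section 7 concludes.

Products, quotients, square roots and inequalities of vectors are understood componentwise, and $\|\cdot\|$ is the Euclidean norm.

## 2. Linear complementarity problems and $P_*(\kappa)$-matrices

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the LCP asks for $z=(x,s)$ with

$$s=Mx+q,\qquad x,s\ge0,\qquad xs=0.$$

A pair satisfying the first two conditions is *feasible*. We write $\mathcal F^+$ for the set of feasible pairs with $x,s>0$, and $\mathcal F^*$ for the set of solutions. The *average duality gap* is $\mu(z)=x^Ts/n$.

**Definition 2.1** (Kojima et al. [2])**.** For $\kappa\ge0$, the matrix $M$ is a *$P_*(\kappa)$-matrix* if

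$$\xi^TM\xi+4\kappa\sum_{i=1}^n\max\{\xi_i(M\xi)_i,\,0\}\ge0\qquad\text{for all }\xi\in\mathbb R^n. \tag{2.1}$$

The least such $\kappa$ is the *handicap* $\hat\kappa(M)$.

In Sections 3–5, $M$ is a $P_*(\kappa)$-matrix for a given $\kappa$.

## 3. Wide neighbourhoods

For a point $z\in\mathcal F^+$ we write

$$\mu=\mu(z),\qquad w=\sqrt{xs/\mu},\qquad\text{so that}\qquad\|w\|=\|e\|=\sqrt n.$$

For $\varphi(t)=\sqrt t$ and $\alpha\in(0,1)$, the wide neighbourhood of [9] is

$$\mathcal D_\varphi(\alpha)=\{z\in\mathcal F^+:w\ge\alpha e\}=\{z\in\mathcal F^+:xs\ge\alpha^2\mu(z)e\}.$$

It is also denoted there by $\mathcal N^-_{\infty,\varphi}(1-\alpha)$. A point in its closure is feasible and satisfies $xs\ge\alpha^2\mu(z)e$, so it is strictly positive unless $\mu(z)=0$. Hence

$$\operatorname{cl}\mathcal D_\varphi(\alpha)\subseteq\mathcal D_\varphi(\alpha)\cup\mathcal F^*. \tag{3.1}$$

The algorithm uses the neighbourhoods $\mathcal D_\varphi(\beta)\subseteq\mathcal D_\varphi(b)$, where $\beta\in(0,1)$ and

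$$N=(1+4\kappa)n,\qquad\gamma=\frac{1-\beta}{5(N+1)}\le\frac1{10},\qquad b=(1-\gamma)\beta. \tag{3.2}$$

## 4. The predictor-corrector interior-point algorithm

Both search directions at a point $z\in\mathcal F^+$ solve a system

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=2\mu\,wr. \tag{4.1}$$

The choice $r=-w$ gives the predictor system [9, (4.4)], with right-hand side $-2xs$. The choice $r=e-w$ gives the corrector system [9, (4.27)], with right-hand side $2(\sqrt{\mu xs}-xs)$. We write

$$z(\theta)=(x(\theta),s(\theta))=(x+\theta\Delta x,\ s+\theta\Delta s).$$

**Lemma 4.1.** Let $z\in\mathcal F^+$ and $r\in\mathbb R^n$. Then (4.1) has a unique solution. Moreover, for $\theta\ge0$ and $y=w+\theta r$ the following hold.

(a) $\mu(z(\theta))\le\mu\|y\|^2/n$.

(b) If $\alpha\in(0,1)$, $y>0$ and

$$\min_i y_i^2-\theta^2(1+4\kappa)\|r\|^2\ge\alpha^2\|y\|^2/n, \tag{4.2}$$

then $z(\theta)\in\mathcal D_\varphi(\alpha)$.

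**Proof.** Since $xs=\mu w^2$, the second equation of (4.1) reads $w\Delta x/x+w\Delta s/s=2r$. So any solution has the form

$$\Delta x=\frac xw(r+h),\qquad\Delta s=\frac sw(r-h)$$

for some $h\in\mathbb R^n$. Then $\Delta x\Delta s=\mu(r^2-h^2)$, and the positive entries of this vector sum to at most $\mu\|r\|^2$. Thus (2.1) with $\xi=\Delta x$ gives

$$\|h\|^2\le(1+4\kappa)\|r\|^2. \tag{4.3}$$

In particular, $r=0$ forces $\Delta x=\Delta s=0$, so the square system (4.1) is nonsingular. Next,

$$x(\theta)=\frac xw(y+\theta h),\qquad s(\theta)=\frac sw(y-\theta h),\qquad x(\theta)s(\theta)=\mu\,(y^2-\theta^2h^2). \tag{4.4}$$

Averaging the entries of the last identity proves (a). Under the assumptions of (b), inequality (4.3) gives $y_i^2-\theta^2h_i^2\ge\alpha^2\|y\|^2/n>0$ for all $i$. Hence $y\pm\theta h>0$, and so $z(\theta)\in\mathcal F^+$. By (4.4) and (a), also $x(\theta)s(\theta)\ge\alpha^2\mu(z(\theta))e$. □

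### 4.1. Predictor step

From $z\in\mathcal D_\varphi(\beta)$, the predictor follows the direction given by $r=-w$ with steplength

$$\theta_p=\sup\{\theta\ge0:\ z(t)\in\mathcal D_\varphi(b)\text{ for all }t\in[0,\theta]\}. \tag{4.5}$$

This is the steplength $\min\{\theta_F,\theta_N,\theta_0\}$ of [9, (4.20)]. Indeed, $\theta_F$ is the first step at which a coordinate vanishes, and $\theta_N$ is the largest step up to which $x(t)s(t)\ge b^2\mu(z(t))e$ holds. The first zero $\theta_0$ of the gap cannot precede $\theta_F$.

**Lemma 4.2.** Let $z\in\mathcal D_\varphi(\beta)$ and $r=-w$. Then $\mu(z(\theta))\le(1-\theta)^2\mu$ for all $\theta\ge0$, and $z(\theta)\in\mathcal D_\varphi(b)$ whenever

$$0\le\theta\le\hat\theta:=\frac{\beta\sqrt{1-\beta}}{3(N+1)}.$$

**Proof.** Here $y=(1-\theta)w$, so the first claim is Lemma 4.1(a). Let $0\le\theta\le\hat\theta$. Since $\hat\theta\le\frac16$ and $\beta^2-b^2\ge\beta^2\gamma$, we have $y>0$ and

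$$\theta^2N\le\tfrac59\beta^2\gamma\le\left(\tfrac56\right)^2\beta^2\gamma\le(1-\theta)^2(\beta^2-b^2).$$

As $w\ge\beta e$ and $(1+4\kappa)\|r\|^2=N$, this gives (4.2) with $\alpha=b$. □

### 4.2. Corrector step

From $z\in\mathcal D_\varphi(b)$, the corrector follows the direction given by $r=e-w$ with steplength

$$\theta_c\in\operatorname*{arg\,min}_{\theta\in\operatorname{cl}\mathcal T}\mu(z(\theta)),\qquad\mathcal T=\{\theta\ge0:z(\theta)\in\mathcal D_\varphi(\beta)\}. \tag{4.6}$$

In [9, (4.29)] the minimum is taken over $\mathcal T$. By (3.1), the closure adds only steps that end at exact solutions. So the two rules have the same minimizers whenever the minimum over $\mathcal T$ exists. Remark 5.3 shows that it need not exist.

**Lemma 4.3.** Let $z\in\mathcal F^+$ and $r=e-w$. Then $\mu(z(\theta))\le\mu$ for all $\theta\in[0,1]$. If $z\in\mathcal D_\varphi(b)$, then $\bar\theta:=b/(2N)$ belongs to $\mathcal T\cap[0,1]$.

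**Proof.** For $\theta\in[0,1]$, the vector $y=(1-\theta)w+\theta e$ is a convex combination of two positive vectors of norm $\sqrt n$. Hence $y>0$ and $\|y\|^2\le n$, and Lemma 4.1(a) gives the first claim.

If $w\ge be$, then $y_i\ge b+\theta(1-b)$ and $\|r\|^2=2n-2e^Tw\le2n(1-b)$. At $\theta=\bar\theta\le\frac12$, the left-hand side of (4.2) is therefore at least

$$b^2+2\bar\theta(1-b)(b-\bar\theta N)=b^2\Big(1+\frac{1-b}{2N}\Big)\ge\beta^2(1-2\gamma)\Big(1+\frac{5\gamma}2\Big)\ge\beta^2.$$

Here we used $1-b\ge1-\beta\ge5N\gamma$ and then $\gamma\le\frac1{10}$. Thus (4.2) holds with $\alpha=\beta$. □

The two steps are combined as follows.

> **Algorithm 1** (Illés, Rigó and Török [9]).
>
> **Input:** $\kappa\ge\hat\kappa(M)$, $\beta\in(0,1)$, $z^0\in\mathcal D_\varphi(\beta)$ and $\epsilon>0$.
>
> For $k=0,1,\dots$, as long as $(x^k)^Ts^k\ge\epsilon$:
>
> 1. Take the predictor step (4.5) from $z^k$, and call the result $z^p$.
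> 2. If $z^p\in\mathcal D_\varphi(\beta)\cup\mathcal F^*$, put $z^{k+1}=z^p$.
> 3. Otherwise take the corrector step (4.6) from $z^p$, and call the result $z^{k+1}$.

## 5. Analysis of the algorithm

**Theorem 5.1.** Let $n\ge1$, let $M$ be a $P_*(\kappa)$-matrix, and let $\beta\in(0,1)$ and $z^0\in\mathcal D_\varphi(\beta)$. Then Algorithm 1, with the corrector rule (4.6), is well defined. Its iterates lie in $\mathcal D_\varphi(\beta)\cup\mathcal F^*$, and $\mu_k=\mu(z^k)$ satisfies

$$\mu_{k+1}\le\left(1-\frac{\beta\sqrt{1-\beta}}{3((1+4\kappa)n+1)}\right)^2\mu_k. \tag{5.1}$$

In particular, (1.1) holds.

**Proof.** The algorithm stops at a point of $\mathcal F^*$, so by induction we may assume that $z^k\in\mathcal D_\varphi(\beta)$. The search directions exist by Lemma 4.1.

By Lemma 4.2, $\theta_p\ge\hat\theta$. The same lemma shows that the gap is nonpositive at $\theta=1$, so $\theta_p\le1$. Hence $\mu(z^p)\le(1-\hat\theta)^2\mu_k$. If step 2 applies, we are done.

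Otherwise $z^p\in\mathcal D_\varphi(b)$ by (3.1). By Lemma 4.3, $\mathcal T$ contains a step whose gap is at most $\mu(z^p)$. The gap is a polynomial in $\theta$ that is nonnegative on the closed set $\operatorname{cl}\mathcal T$. It attains its minimum there, since it is constant or its absolute value tends to infinity. Thus $z^{k+1}$ exists, lies in $\mathcal D_\varphi(\beta)\cup\mathcal F^*$ by (3.1), and satisfies $\mu_{k+1}\le\mu(z^p)$. This proves (5.1).

Finally, (1.1) follows from $(1-\hat\theta)^2\le1-\hat\theta$ and $\sqrt{1-\beta}\ge1-\beta$. □

Since $(1-\hat\theta)^2<\exp(-2\hat\theta)$, we obtain an explicit form of [9, Corollary 5.2].

**Corollary 5.2.** Under the assumptions of Theorem 5.1, let $0<\epsilon<(x^0)^Ts^0$. Then Algorithm 1 stops with $(x^k)^Ts^k<\epsilon$ after at most

$$\left\lceil\frac{3((1+4\kappa)n+1)}{2\beta\sqrt{1-\beta}}\,\log\frac{(x^0)^Ts^0}{\epsilon}\right\rceil$$

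iterations. For fixed $\beta$, the iteration complexity is $\mathcal O\big((1+\kappa)n\log\frac{(x^0)^Ts^0}{\epsilon}\big)$.

**Remark 5.3.** The closure in (4.6) is needed for the algorithm to be well defined. Take

$$M=\begin{pmatrix}14&-99\\0&35\end{pmatrix},\quad q=\begin{pmatrix}90\\210\end{pmatrix},\quad x^0=\begin{pmatrix}8\\2\end{pmatrix},\quad s^0=\begin{pmatrix}4\\280\end{pmatrix}.$$

We may use $\kappa=2$, because $14\xi_1^2-99\xi_1\xi_2+9\cdot35\,\xi_2^2\ge0$. Choose $\beta\approx0.2017$ so that $b=1/5$. Then $z^0\in\mathcal D_\varphi(\beta)$, $\theta_p=5/16$, $x^p=e$ and $s^p=(5,245)^T$. The corrector has $\Delta x=-e/2$ and reaches the solution $(0,q)$ at $\theta=2$, while $[1,2)\subseteq\mathcal T$. So the gap has infimum $0$ on $\mathcal T$, and this infimum is not attained on $\mathcal T$.

## 6. Extension to an unknown handicap

Algorithm 2 of [9] runs Algorithm 1 with a trial value of $\kappa$ in (3.2), starting from $\kappa=1$. If $\mathcal T=\emptyset$ in step 3, the iteration is rejected: $z^k$ is kept and $\kappa$ is doubled. A corrector step may be accepted while the trial value is still too small. The next lemma shows that such a step does not increase the gap either.

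**Lemma 6.1.** Let $M$ have finite handicap, and let $z\in\mathcal D_\varphi(\beta^2)$ and $r=e-w$. If $\mathcal T\neq\emptyset$, then $\mu(z(\theta))\le\mu$ for some $\theta\in\mathcal T$.

**Proof.** Suppose that $\theta\in\mathcal T$ and $\mu(z(\theta))>\mu$. By the first claim of Lemma 4.3, we have $\lambda:=1/\theta<1$, and it suffices to show that $1\in\mathcal T$.

By (4.4), $y>0$ and $y^2-\theta^2h^2\ge\beta^2e$. Moreover, $\lambda y_i=1-(1-\lambda)w_i\le(1-\beta^2)+\beta^2\lambda$. By convexity of the square,

$$h_i^2\le\big((1-\beta^2)+\beta^2\lambda\big)^2-\beta^2\lambda^2\le1-\beta^2.$$

Now (4.4) at steplength $1$ gives $z(1)\in\mathcal F^+$ and

$$x(1)s(1)=\mu(e-h^2)\ge\beta^2\mu e\ge\beta^2\mu(z(1))e.\qquad\square$$

This yields an explicit form of [9, Theorem 6.1].

**Theorem 6.2.** Let $M$ have finite handicap, and put $K=\max\{1,2\hat\kappa(M)\}$. Let $\beta\in(0,1)$, $z^0\in\mathcal D_\varphi(\beta)$ and $0<\epsilon<(x^0)^Ts^0$. Then Algorithm 2, with the corrector rule (4.6), finds a point of $\mathcal D_\varphi(\beta)\cup\mathcal F^*$ with $x^Ts<\epsilon$ in at most

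$$\left\lceil\frac{3((1+4K)n+1)}{2\beta\sqrt{1-\beta}}\,\log\frac{(x^0)^Ts^0}{\epsilon}\right\rceil+\log_2K$$

iterations.

**Proof.** By Lemma 4.3, a rejection requires $\kappa<\hat\kappa(M)$. So all trial values are at most $K$, and there are at most $\log_2K$ rejections.

The neighbourhood $\mathcal D_\varphi(b)$ for a trial value contains the one for $K$, and $M$ is a $P_*(K)$-matrix. Lemma 4.2, applied with $K$, therefore gives $\hat\theta\le\theta_p\le1$ and $\mu(z^p)\le(1-\hat\theta)^2\mu_k$, where $\hat\theta$ is computed from $K$.

For every trial value, $\gamma\le1-\beta$ and so $b\ge\beta^2$. If step 3 is reached and $\mathcal T\ne\emptyset$, the minimum in (4.6) exists as in the proof of Theorem 5.1. By Lemma 6.1 it is at most $\mu(z^p)$. Hence every accepted iteration satisfies (5.1) with $K$ in place of $\kappa$, and the bound follows as in Corollary 5.2. □

## 7. Conclusions and further research

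We derived the main theorem of [9], with a better constant, from identity (4.4) and the definition of a $P_*(\kappa)$-matrix. The order of the iteration bound is unchanged.

The proof uses a specific advantage of the square-root direction. The classical centering direction changes the average gap by $\theta^2\Delta x^T\Delta s/n$, which can be positive. The square-root direction never increases it for $\theta\in[0,1]$, whatever the handicap. It would be interesting to know whether a similar completion of the square helps with other AET functions, such as $\varphi(t)=t-\sqrt t$, for which [9] reports only numerical results.
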